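\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\FI}{\mathcal{F}^{\I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\Dex}{\mathfrak{D}_{\mathrm{ex}}}
\newcommand{\ECM}{\widehat{\Sigma}_{n}}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\skw}{skew}
\DeclareMathOperator{\spb}{sp}
\DeclareMathOperator{\rg}{rg}
\DeclareMathOperator{\Dg}{Diag}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
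\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{A single chart for the errors of all principal subspaces in PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In PCA, the error on each principal subspace is measured by a list of principal angles. To first order, these lists are the singular values of the blocks of columns of one skew-symmetric matrix. We show that this description becomes exact once every angle $\theta$ is replaced by its chord $2\sin(\theta/2)$: every flag manifold has an analytic chart in which the errors of all the subspaces are linearized together. With three subspaces or more, only multiples of the chord have this property. We determine the largest ball, for losses increasing in the angles, on which such a chart exists. The only obstruction is topological, and we give a formula for the homology of all these balls.
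\end{abstract}

\section{Introduction}

This article concerns the geometry of the errors in principal component analysis (PCA). Let $\Sigma$ be a $d\times d$ covariance matrix with distinct eigenvalues $\lambda_1>\dots>\lambda_r>0$, $r\geq2$, of multiplicities $\I=(q_1,\dots,q_r)$. Its eigenspaces, the principal subspaces (PS's), form a point of the flag manifold $\FI$. Anderson \cite{An} and Tyler \cite{Ty} made inference on one PS at a time. Rabenoro and Pennec \cite{RP} treat the whole flag. Normal coordinates would be the natural tool for this, but the Riemannian Logarithm of $\FI$ is accessible only through iterative methods \cite{MKP,Ng}. (For Stiefel manifolds, it is now proved that no elementary formula exists in general \cite{WL}.) So \cite{RP} uses instead the Logarithms of the $r$ Grassmannians containing the PS's. They are all defined on the complement $\cW$ of $r$ cut loci, and their norms give an extrinsic distance $\Dex$.

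These $r$ Logarithms have twice as many coordinates as $\FI$. The $\chi^2$ limit of \cite{RP} rests on the fact that, \emph{asymptotically}, they are the $r$ projections of a single tangent vector. We ask whether this has an exact counterpart. \emph{Is there one chart of $\FI$ in which the principal angles of every PS are read from the corresponding block of coordinates? If so, on how much of $\cW$?}

We answer both questions. For $r\geq3$, no chart reproduces the angles themselves. However, for every type $\I$ we construct a chart $L$, valued in the skew-symmetric matrices with null diagonal blocks, such that for all $1\le i\le r$ at once,
\begin{equation}\label{intro}
\text{the $i$-th block of columns of $L(\cP)$ has singular values } 2\sin(\theta^i_a/2),\quad 1\le a\le q_i .
\end{equation}
Here $\theta^i_1\geq\theta^i_2\geq\dots$ are the principal angles between the $i$-th subspace of the flag $\cP$ and the $i$-th PS. The domain of $L$ is explicit and involves only the two largest angles of each subspace. Whatever the dimension, it contains all flags such that $\sum_i\sin^2(\theta^i_1/2)<1$. It is also optimal. For any loss that increases with the angles, the central component of a ball either lies in this domain or is not simply connected. We deduce this from a formula for the homology of all such balls. For instance, when $r\geq3$, an open ball of radius $\rho$ for $\Dex$ is a convex set in our chart if $\rho\le\sqrt{2r}\arccos(1-2/r)$, and is disconnected otherwise.

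Two cases of \eqref{intro} are elementary. For $r=2$ it follows from the direct rotation of Davis and Kahan \cite{DK}. For full flags it follows from the formula $Q^{1/2}-Q^{-1/2}$ (Remark \ref{closed}), and the role of $1-\cos\theta$ is already visible in Horn's description of the diagonal of a rotation \cite{Ho}. For the other types, which are those of repeated eigenvalues, this formula does not have null diagonal blocks. Our method is to construct a vector field whose flow dilates all the chords at the same rate. The passage from such a field to a chart is classical \cite{Ar,BLM}. The statement is in the spirit of the linearization theorems for moment maps \cite{Du,KT,DL}, although we use no symplectic geometry. For the homology, we show that the decomposition of $O(d)$ due to Frankel \cite{Fr} and Miller \cite{Mi} can be restricted to our balls. To our knowledge, the chart for general types, its maximal domain and the topology of $\cW$ have not been studied before.

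Section \ref{sec2} recalls what we need from \cite{RP}, and Section \ref{sec3} introduces the balls and the obstructions. In Section \ref{sec4} we state the main results, Theorems \ref{chart} and \ref{homology}, and derive their consequences, including confidence regions. Section \ref{sec5} lists open questions. The two theorems are proved in the Appendix.

\section{Review of the geodesic parametrization}\label{sec2}

\subsection{Notations}

The type $\I$ splits any $d\times d$ matrix $A$ into blocks $A^{(i,j)}$ of size $q_i\times q_j$, and into blocks of columns $A^{(i)}$. We write $A'$ for its transpose, $\|A\|$ for its operator norm, $\sym A=(A+A')/2$, $\skw A=(A-A')/2$, and
\[
\B(A):=\Dg\big(A^{(1,1)},\dots,A^{(r,r)}\big).
\]
The symbols $\preceq$ and $\prec$ refer to the order on symmetric matrices. The Grassmannian $G_k$ is the set of orthogonal projectors of rank $k$ in $\R^d$. A flag is a family $\cP=(P_i)_i$ with $P_i\in G_{q_i}$ and $\sum P_i=I_d$. The standard flag $\cP_0=(P_0^i)_i$ consists of the projectors onto the blocks of coordinates. For $Q\in O(d)$, set $Q*\cP:=(QP_iQ')_i$ and $\pi^{\I}(Q):=Q*\cP_0$. The stabilizer of $\cP_0$ is $O(\I)=\prod O(q_i)$. The map $\Omega\mapsto\pi^{\I}(e^\Omega)$ identifies the tangent space at $\cP_0$ with
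\[
\fm:=\{\Omega\in\R^{d\times d}:\ \Omega'=-\Omega,\ \B(\Omega)=0\}.
\]

\subsection{The complement of the cut loci}

For $\cP=\pi^{\I}(Q)$, let $\frac\pi2\geq\theta^i_1\geq\dots\geq\theta^i_{q_i}\geq0$ be the principal angles between $P_i$ and $P_0^i$. Their cosines are the singular values of $Q^{(i,i)}$. The $r$ Logarithms and the extrinsic distance of \cite{RP} are defined on
\[
\cW:=\{\cP\in\FI:\ \theta^i_1<\pi/2\text{ for all }i\},\qquad\text{where}\qquad \Dex(\cP,\cP_0)^2=2\sum_{i,a}(\theta^i_a)^2 .
\]
For $\cP\in\cW$, the matrix $\B(Q)$ is invertible. Write its polar decomposition as $\B(Q)=DH$ with $D\succ0$ and $H\in O(\I)$, and set $\sigma(\cP):=QH'$. Then
\begin{equation}\label{section}
D^{(i,i)}=\big(P_i^{(i,i)}\big)^{1/2},\qquad \sigma(\cP)^{(i)}=P_i^{(i)}\big(P_i^{(i,i)}\big)^{-1/2},\qquad \B(\sigma(\cP))=D .
\end{equation}
So $\sigma$ is well defined, and is an analytic section of $\pi^{\I}$. It is a diffeomorphism from $\cW$ onto the submanifold
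\[
\cS:=\{Q\in O(d):\ \B(Q)\text{ is symmetric positive definite}\}.
\]
The factorization $Q=\sigma(\cP)H$ is the matrix form of the geodesic parametrization of \cite{RP}; see also \cite{RP2}. The matrix $\sigma(\cP)$ goes back to Davis \cite{Da}. We split $\cW$ into two open sets,
\[
\cW^{\pm}:=\{\cP\in\cW:\ \det\sigma(\cP)=\pm1\}.
\]

\section{Preliminaries of geometry}\label{sec3}

\subsection{Profiles and angular balls}

For a symmetric matrix $M$, let $\spb(M)\in\R^d$ list the eigenvalues of $M^{(1,1)}$ in decreasing order, then those of $M^{(2,2)}$, and so on. Such lists are compared coordinatewise, so that $M\preceq N$ implies $\spb(M)\le\spb(N)$. Set
\[
\X:=\{x=(x^i_a)\in\R^d:\ 1>x^i_1\geq\dots\geq x^i_{q_i}\geq0\text{ for all }i\}.
\]

\begin{definition}
The \emph{profiles} of $\cP\in\FI$, of $\Omega\in\fm$ and of $Q\in O(d)$ are respectively
\[
x(\cP):=(1-\cos\theta^i_a)_{i,a},\qquad \xi(\Omega):=\tfrac12\spb(\Omega'\Omega),\qquad y(Q):=\spb(I_d-\sym Q).
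\]
\end{definition}

Thus $\cP\in\cW$ iff $x(\cP)\in\X$. In that case, by \eqref{section},
\begin{equation}\label{xy}
x(\cP)=y(\sigma(\cP))\qquad\text{and}\qquad\|\sigma(\cP)-I_d\|_F^2=2\sum_{i,a}x^i_a(\cP).
\end{equation}
Since $1-\cos\theta=\frac12(2\sin(\theta/2))^2$, property \eqref{intro} reads $\xi\circ L=x$.

\begin{definition}
A nonempty relatively open set $\cD\subset\X$ is \emph{solid} if $x\in\cD$, $z\in\X$ and $z\le x$ imply $z\in\cD$. The associated \emph{angular ball} is $\cW(\cD):=\{\cP:x(\cP)\in\cD\}$. We also set $\cW^\pm(\cD):=\cW(\cD)\cap\cW^\pm$ and
\[
\fm(\cD):=\{\Omega\in\fm:\xi(\Omega)\in\cD\},\qquad G_k(\cD):=\{\Pi\in G_k:\spb(2\Pi)\in\cD\},\quad 0\le k\le d .
\]
\end{definition}

If $\ell$ is a continuous loss, nondecreasing in each principal angle, then every nonempty set $\{\cP\in\cW:\ell<c\}$ is an angular ball. So is $\cW=\cW(\X)$ itself. The open set $\fm(\cD)$ is star-shaped, because $\xi(t\Omega)=t^2\xi(\Omega)$. The set $G_k(\cD)$ is open in $G_k$, and $G_0(\cD)$ is a point.

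\subsection{Reflections with a small profile}

The reflection $I_d-2\Pi$ has profile $\spb(2\Pi)$. The following two functions detect the reflections for which $\Pi$ has rank one or two. With the convention $x^i_2=0$ when $q_i=1$, set
\begin{equation}\label{tau}
\tau_1(x):=\sum_ix^i_1,\qquad
\tau_2(x):=\min\Big\{\frac12\sum_i(x^i_1+x^i_2),\ \min_j\Big(x^j_2+\sum_{i\neq j}x^i_1\Big)\Big\}.
\end{equation}
Both are continuous, nondecreasing and positively homogeneous, and $\tau_2\le\tau_1$.

\begin{lemma}\label{reflect}
Let $x\in\X$ and $k\in\{1,2\}$. There exists $\Pi\in G_k$ with $\spb(2\Pi)\le x$ iff $\tau_k(x)\geq2$. Hence, for $\cD$ solid, $G_k(\cD)$ is empty iff $\tau_k<2$ on $\cD$.
\end{lemma}

\begin{proof}
Write $\Pi=VV'$, where $V\in\R^{d\times k}$ has orthonormal columns and blocks of rows $V_i$. The matrices $A_i:=2V_i'V_i$ satisfy
\begin{equation}\label{povm}
A_i\succeq0,\qquad \operatorname{rank}A_i\le q_i,\qquad \textstyle\sum_iA_i=2I_k,
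\end{equation}
and $A_i$ has the same nonzero eigenvalues as $2\Pi^{(i,i)}$. Conversely, every family \eqref{povm} arises in this way. This settles $k=1$.

Let $k=2$ and $\spb(2\Pi)\le x$. The trace of \eqref{povm} gives $\sum_i(x^i_1+x^i_2)\geq4$. Evaluating \eqref{povm} on a unit eigenvector of $A_j$ for its smallest eigenvalue gives $x^j_2+\sum_{i\neq j}x^i_1\geq2$. So $\tau_2(x)\geq2$.

Conversely, a symmetric $2\times2$ matrix $B_i$ with eigenvalues $x^i_1,x^i_2$ is the sum of $\frac12(x^i_1+x^i_2)I_2$ and of a traceless matrix. For the operator norm, traceless symmetric matrices form a Euclidean plane, and the traceless part of $B_i$ is an arbitrary vector of length $\ell_i=\frac12(x^i_1-x^i_2)$. The least length of a sum of plane vectors of lengths $\ell_i$ is $\max\{0,\max_j(\ell_j-\sum_{i\ne j}\ell_i)\}$. So we may choose the $B_i$ in such a way that the smallest eigenvalue of $B:=\sum B_i$ is $\tau_2(x)$. If $\tau_2(x)\geq2$, then $\sqrt2B^{-1/2}$ is a contraction. Hence the eigenvalues of $A_i:=2B^{-1/2}B_iB^{-1/2}$ are at most $x^i_1$ and $x^i_2$ respectively, and \eqref{povm} holds.
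\end{proof}

\begin{corollary}\label{minusone}
Let $\cP\in\cW$. Assume either that $\tau_1(x(\cP))<2$, or that $\cP\in\cW^+$ and $\tau_2(x(\cP))<2$. Then $-1$ is not an eigenvalue of $\sigma(\cP)$. In particular, $\cP\in\cW^+$ in both cases.
\end{corollary}

\begin{proof}
Set $Q=\sigma(\cP)$. If $\Pi$ projects onto a $k$-dimensional subspace of $\ker(Q+I_d)$, then $2\Pi\preceq I_d-\sym Q$, so that $\spb(2\Pi)\le x(\cP)$. Now apply Lemma \ref{reflect}, noting that $\det Q=(-1)^{\dim\ker(Q+I_d)}$.
\end{proof}

\section{Linearization theorem and estimation of the flag of PS's}\label{sec4}

\subsection{Statement of main theorems}

Consider the solid set $\cD_*:=\{x\in\X:\tau_2(x)<2\}$, and set $\cN:=\cW^+(\cD_*)$. By Corollary \ref{minusone}, $\cN$ contains every $\cP\in\cW$ with $\tau_1(x(\cP))<2$, i.e.\ with $\sum_i\sin^2(\theta^i_1/2)<1$. This inequality already forces $\cP\in\cW$. Indeed, choose $Q$ over $\cP$ with $\B(Q)\succeq0$, and suppose that $v'Qv=0$ for a unit vector $v\in\rg P_0^j$. Then $x^j_1=1$, and the unit vector $w=Qv$ is orthogonal to $\rg P_0^j$ and satisfies $w'Q'w=0$. Writing $w_i=P_0^iw$, we get $\sqrt2=\|(Q-I_d)w\|\le\sum_{i\ne j}\sqrt{2x^i_1}\,\|w_i\|$. So $\sum_{i\neq j}x^i_1\geq1$ by Cauchy--Schwarz, and $\tau_1\geq2$.

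\begin{theorem}\label{chart}
For every type $\I$, there is a real-analytic diffeomorphism $L:\cN\to\fm(\cD_*)$ with the following properties.

\noindent$(i)$ For all $\cP\in\cN$ and $1\le i\le r$,
\[
\big(L(\cP)^{(i)}\big)'L(\cP)^{(i)}=2\Big(I_{q_i}-\big(P_i^{(i,i)}\big)^{1/2}\Big).
\]
In particular $\xi\circ L=x$, i.e.\ \eqref{intro} holds.

\noindent$(ii)$ $L(H*\cP)=HL(\cP)H'$ for $H\in O(\I)$, and $L\big(\pi^{\I}(\sigma(\cP)')\big)=-L(\cP)$.

\noindent$(iii)$ $L(\pi^{\I}(e^\Omega))=\Omega+O(\|\Omega\|^3)$ as $\Omega\to0$ in $\fm$.
\end{theorem}

By $(i)$, the chart gives the principal vectors inside each $P_0^i$ as well as the angles. By $(iii)$, it agrees with normal coordinates up to terms of order three.

\begin{theorem}\label{homology}
For every solid $\cD$ and every $j\geq0$, with coefficients in $\mathbb{Z}/2$,
\[
H_j\big(\cW^+(\cD)\big)\simeq\bigoplus_{k\text{ even}}H_{j-\binom k2}\big(G_k(\cD)\big),\qquad
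H_j\big(\cW^-(\cD)\big)\simeq\bigoplus_{k\text{ odd}}H_{j-\binom k2}\big(G_k(\cD)\big).
\]
\end{theorem}

\subsection{Optimality of the domain and of the chord}

\begin{corollary}\label{optimal}
Let $\cD$ be solid.

\noindent$(i)$ $\cW^+(\cD)$ is the connected component of $\cP_0$ in $\cW(\cD)$. The ball $\cW(\cD)$ is connected iff $\tau_1<2$ on $\cD$.

\noindent$(ii)$ The following are equivalent: $(a)$ $\cD\subset\cD_*$; $(b)$ some homeomorphism from $\cW^+(\cD)$ onto $\fm(\cD)$ preserves the profiles; $(c)$ $\cW^+(\cD)$ is simply connected.
\end{corollary}

\begin{proof}
By Theorem \ref{homology}, we have $H_0(\cW^+(\cD))\simeq\mathbb{Z}/2$, $H_0(\cW^-(\cD))\simeq H_0(G_1(\cD))$ and $H_1(\cW^+(\cD))\simeq H_0(G_2(\cD))$. With Lemma \ref{reflect}, this gives $(i)$ and $(c)\Rightarrow(a)$. Theorem \ref{chart} gives $(a)\Rightarrow(b)$. Finally $(b)\Rightarrow(c)$, since $\fm(\cD)$ is star-shaped.
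\end{proof}

Since $\tau_2\le\tau_1$, \emph{every connected angular ball lies in the domain of $L$}. We now show that the chord cannot be replaced by another function of the angle.

\begin{proposition}\label{rigid}
Let $r\geq3$, and let $f:[0,\pi/2]\to[0,\infty)$ be continuous and strictly increasing, with $f(0)=0$. Suppose that a map $\widetilde L$ sends a neighborhood of $\cP_0$ onto a neighborhood of $0$ in $\fm$, and that for all $i$ the singular values of $\widetilde L(\cP)^{(i)}$ are the $f(\theta^i_a)$. Then $f$ is a multiple of $\sin(\theta/2)$ near $0$. In particular, $f(\theta)=\theta$ is impossible.
\end{proposition}

\begin{proof}
Denote by $[a,b,c]$ the list with $(x^1_1,x^2_1,x^3_1)=(a,b,c)$ and all other entries null. If it equals $\xi(\Omega)$, then, setting $w_{ij}=\frac12\|\Omega^{(i,j)}\|_F^2$,
\[
a=w_{12}+w_{13},\qquad b=w_{12}+w_{23},\qquad c=w_{13}+w_{23}.
\]
Conversely, any nonnegative $w_{ij}$ are realized by blocks whose only nonzero entry is the upper left one. So $[a,b,c]$ is the profile of a tangent vector iff $a,b,c$ satisfy the triangle inequalities. By Theorem \ref{chart}, the same holds for flags when $a,b,c$ are small.

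Define $g$ by $g(1-\cos\theta)=f(\theta)^2/2$. Flags and tangent vectors with a small profile are close to $\cP_0$ and to $0$. So the assumption implies that a small triple satisfies the triangle inequalities iff its image under $g$ does. For small $c\geq\max(a,b)$, this reads $c\le a+b\iff g(c)\le g(a)+g(b)$. By continuity, $g(a+b)=g(a)+g(b)$. Thus $g$ is linear near $0$.
\end{proof}

\subsection{The domain $\cW$ and the balls of the extrinsic distance}

\begin{corollary}\label{global}
$(i)$ The chart $L$ is defined on the whole of $\cW^+$ iff $r=2$, or $r=3$ and $\min q_i=1$, or $\I=(1,1,1,1)$. For all other types, $\cW^+$ is not simply connected.

\noindent$(ii)$ The number of components of $\cW$ is $1$ if $r=2$, is $5$ if $\I=(1,1,1)$, is $3$ if $r=3$ and exactly two $q_i$ equal $1$, and is $2$ otherwise.
\end{corollary}

\begin{proof}
$(i)$ By homogeneity and monotonicity, $\X=\cD_*$ iff $\tau_2(1,\dots,1)\le2$. If $u$ of the $q_i$ equal $1$, then $\tau_2(1,\dots,1)$ is $r-1$ for $u=1$, and $r-u/2$ otherwise. Apply Corollary \ref{optimal}.

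$(ii)$ By Theorem \ref{homology}, $\cW$ has one more component than $G_1(\X)$. The latter is the set of unit vectors $v=(v_i)_i$, up to sign, with $\|v_i\|^2<1/2$ for all $i$. It is empty for $r=2$. For $r=3$ no $v_i$ vanishes, so it retracts by deformation onto $(\prod_iS^{q_i-1})/\pm$. For $r\geq4$ it is connected: after equalizing the norms, each $v_i$ in turn can be shrunk to $0$ and grown back in any direction.
\end{proof}

\begin{corollary}\label{balls}
Let $r\geq3$ and $\rho_r:=\sqrt{2r}\arccos(1-2/r)$. For $\rho>0$, consider the ball $\{\cP\in\cW:\Dex(\cP,\cP_0)<\rho\}$. If $\rho\le\rho_r$, then $L$ maps it diffeomorphically onto a convex open subset of $\fm$. If $\rho>\rho_r$, then it is disconnected. The radius $\rho_r$ decreases to $2\sqrt2$ as $r\to\infty$.
\end{corollary}

\begin{proof}
The function $h(t):=\arccos^2(1-t)=4\arcsin^2\sqrt{t/2}=2t+\cdots$ is a power series with nonnegative coefficients. The ball is $\cW(\cD)$ for $\cD=\{x\in\X:2\sum h(x^i_a)<\rho^2\}$. By Jensen's inequality, the minimum of $2\sum h(x^i_a)$ on $\{\tau_1\geq2\}$ is $2rh(2/r)=\rho_r^2$, and it is attained in $\X$. This number decreases to $8$. So $\tau_1<2$ on $\cD$ iff $\rho\le\rho_r$, and Corollary \ref{optimal} applies. Finally, let $s^i_a$ be the singular values of $\Omega^{(i)}$. Then $\fm(\cD)$ is defined by $s^i_1<\sqrt2$ and $8\sum\arcsin^2(s^i_a/2)<\rho^2$. These conditions are convex, since the sum of a convex increasing function over the singular values of a matrix is a convex function of that matrix.
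\end{proof}

\subsection{Confidence regions}

Let $\ECM$ be the covariance matrix of an iid Gaussian sample of size $n>d$. Let $\Gamma$ and $C_n$ be orthogonal matrices of eigenvectors of $\Sigma$ and $\ECM$, ordered by decreasing eigenvalues, and set $E_n:=\Gamma'C_n$. The flag of PS's is $\pi^{\I}(\Gamma)$ and its estimator is $\pi^{\I}(C_n)$. The principal angles between them are those of $\pi^{\I}(E_n)$. When this flag lies in $\cN$, set $L_n:=L(\pi^{\I}(E_n))$. By \eqref{intro}, this one matrix carries the exact errors of all the PS's.

We use the following form of Anderson's CLT \cite{An}, where $\Delta:=\Gamma'\Sigma\Gamma$. The matrix $\sqrt n(\Gamma'\ECM\Gamma-\Delta)$ converges in distribution to a matrix $U$, and the entries of the blocks $U^{(i,j)}$, $i<j$, are independent centered Gaussian variables of variance $\lambda_i\lambda_j$. Set $v_{ij}:=\lambda_i\lambda_j/(\lambda_i-\lambda_j)^2$. Let $\widehat v_{ij}$ be obtained by replacing each $\lambda_i$ by the mean of the $i$-th group of sample eigenvalues.

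\begin{proposition}\label{stat}
$(i)$ Let $\gamma:=\min_i(\lambda_i-\lambda_{i+1})$. Then $L_n$ is defined as soon as $\|\ECM-\Sigma\|<\gamma/(1+\sqrt{r/2})$.

\noindent$(ii)$ For fixed $\Sigma$, the entries of the blocks $\sqrt nL_n^{(i,j)}$, $i<j$, converge jointly to independent centered Gaussian variables of variance $v_{ij}$.

\noindent$(iii)$ Let $c_\alpha$ be the quantile of order $1-\alpha$ of the $\chi^2$ distribution with $\frac12(d^2-\sum q_i^2)$ degrees of freedom, and consider the ellipsoid
\[
\mathcal E_n:=\Big\{\Omega\in\fm:\ n\sum_{i<j}\widehat v_{ij}^{\,-1}\|\Omega^{(i,j)}\|_F^2\le c_\alpha\Big\}.
\]
Then $C_n*L^{-1}(\mathcal E_n)$ is a confidence region for $\pi^{\I}(\Gamma)$ of asymptotic level $1-\alpha$. It is diffeomorphic to $\mathcal E_n$ whenever $c_\alpha\max\widehat v_{ij}<2n$.
\end{proposition}

\begin{proof}
$(i)$ We follow \cite{DK}. Set $\varepsilon=\|\ECM-\Sigma\|$, and let $P$ and $\widehat P$ be the projectors onto the $i$-th PS and onto its estimator. By Weyl's inequality, $\|(\ECM-\lambda_iI_d)\widehat P\|\le\varepsilon$. Now
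\[
(\Sigma-\lambda_iI_d)(I_d-P)\widehat P=(I_d-P)\widehat P(\ECM-\lambda_iI_d)\widehat P-(I_d-P)(\ECM-\Sigma)\widehat P,
\]
so that $\gamma\sin\theta^i_1\le\varepsilon\sin\theta^i_1+\varepsilon$. Hence $x^i_1\le\sin^2\theta^i_1<2/r$, and $\tau_1<2$.

$(ii)$ Symmetric matrices near $\Delta$ are smoothly parametrized by $S=e^\Omega(\Delta+M)e^{-\Omega}$, with $\Omega\in\fm$ and $M$ symmetric and block-diagonal. Indeed, to first order, $S^{(i,j)}=(\lambda_j-\lambda_i)\Omega^{(i,j)}$ for $i\ne j$, and $\B(S)=\Delta+M$. Grouping the eigenvectors of $S$ yields the flag $\pi^{\I}(e^\Omega)$. We conclude by Theorem \ref{chart}$(iii)$ and the $\delta$-method.

$(iii)$ Write $E_n=QH$ with $Q\in\cS$ and $H\in O(\I)$. Then $C_n'*\pi^{\I}(\Gamma)=\pi^{\I}(E_n')=H'*\pi^{\I}(Q')$. By Theorem \ref{chart}$(ii)$, its image under $L$ is $-H'L_nH$, whose blocks have the same norms as those of $L_n$. So the level follows from $(ii)$ and Slutsky's lemma. If $c_\alpha\max\widehat v_{ij}<2n$, then every $\Omega\in\mathcal E_n$ satisfies $\sum_{i<j}\|\Omega^{(i,j)}\|_F^2<2$. This sum equals $\sum_{i,a}\xi^i_a(\Omega)$ and bounds each $2\xi^i_1(\Omega)$. So $\mathcal E_n\subset\fm(\cD_*)$.
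\end{proof}

\section{Conclusion}\label{sec5}

When the errors of the PS's are measured by chords, they are given exactly by one tangent vector. This holds on the central component of every angular ball, unless that component fails to be simply connected. We leave two questions open.

\smallskip\noindent$(i)$ Can a chart satisfying \eqref{intro} be given by an algebraic formula for every type? Ours is obtained from an explicit differential equation, which we have integrated only for Grassmannians and full flags.

\smallskip\noindent$(ii)$ What replaces the radius $\rho_r$ for the weighted discrepancy that defines the confidence regions of \cite{RP}? With unequal weights, it is not a function of the principal angles alone, so Theorem \ref{homology} does not apply to it.

\section{Appendix: proofs of Theorems \ref{chart} and \ref{homology}}

\subsection{Proof of Theorem \ref{chart}}

Through $\sigma$, we identify $\cN$ with the open subset $\cS_*:=\sigma(\cN)$ of $\cS$.

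\subsubsection{A vector field that dilates the profile}

Let $\mathcal O$ be the open set of all $Q\in SO(d)$ such that $Q+I_d$ is invertible and $\B(\sym Q)\succ0$. By Corollary \ref{minusone}, $\cS_*\subset\mathcal O$. For $Q\in\mathcal O$, set
\[
C:=\sym Q,\qquad Z:=\skw Q,\qquad D:=\B(C),\qquad T:=(Q-I_d)(Q+I_d)^{-1}.
\]
The matrix $T$ is skew-symmetric and commutes with $Q$. Since $D\succ0$, the equation
\begin{equation}\label{lyap}
\Lambda D+D\Lambda=2\B(T)
\end{equation}
has a unique solution $\Lambda$. It is skew-symmetric, block-diagonal and analytic in $Q$. So
\begin{equation}\label{field}
X(Q):=2QT+\Lambda Q+Q\Lambda
\end{equation}
is an analytic vector field on $\mathcal O$, tangent to $SO(d)$. Let $\varphi_t$ be its flow. Transposing $Q$ changes the signs of $T$ and $\Lambda$, so $X(Q')=X(Q)'$. Also $X(HQH')=HX(Q)H'$ for $H\in O(\I)$. Thus the flow commutes with transposition and with conjugation by $O(\I)$. Both operations preserve $\cS_*$.

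\begin{lemma}\label{flow}
Let $Q\in\cS_*$. For every $t$ such that $e^{2t}y(Q)\in\cD_*$, and in particular for every $t\le0$, the matrix $\varphi_t(Q)$ is defined, lies in $\cS_*$, and satisfies
\begin{equation}\label{dilate}
I_d-\B(\varphi_t(Q))=e^{2t}\big(I_d-\B(Q)\big).
\end{equation}
Moreover, $\varphi_t(Q)\to I_d$ as $t\to-\infty$.
\end{lemma}

\begin{proof}
From $(Q+I_d)T=Q-I_d$ we get $QT=Q-I_d-T$. So the symmetric and skew-symmetric parts of the equation $\dot Q=X(Q)$ are
\begin{equation}\label{CZ}
\dot C=2(C-I_d)+\Lambda Z+Z\Lambda,\qquad \dot Z=2Z-2T+\Lambda C+C\Lambda .
\end{equation}
Apply $\B$ and set $Y:=\B(Z)$. Since $\Lambda$ is block-diagonal and solves \eqref{lyap},
\[
\dot D=2(D-I_d)+\Lambda Y+Y\Lambda,\qquad \dot Y=2Y .
\]
Initially $Y=0$. So $Y=0$ and \eqref{dilate} hold as long as the trajectory exists.

Now let $t_0\geq0$ be such that $z:=e^{2t_0}y(Q)\in\cD_*$. For $t\le t_0$, the trajectory stays in the compact set
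\[
\{R\in SO(d):\ \B(R)\text{ is symmetric and }y(R)\le z\}.
\]
This set is contained in $\cS_*\subset\mathcal O$, because the entries of $z$ are less than $1$ and $\cD_*$ is solid. So the trajectory exists on $(-\infty,t_0]$. The last assertion follows from \eqref{xy} and \eqref{dilate}.
\end{proof}

\subsubsection{Linearization near the identity}

Near $I_d$, the map $Q\mapsto Z$ is an analytic chart of $\cS$ valued in $\fm$, with inverse $Z\mapsto Z+(I_d+Z^2)^{1/2}$. In this chart,
\[
T=Z(I_d+C)^{-1}=\tfrac12Z+O(\|Z\|^3).
\]
Since $\B(Z)=0$, it follows that $\Lambda=O(\|Z\|^3)$. By \eqref{CZ}, the vector field reads $\dot Z=Z+O(\|Z\|^3)$.

We use a case of Poincar\'e's theorem \cite[Chapter 5]{Ar}: an analytic vector field which vanishes at $0$, and whose linear part is the identity, is conjugate to its linear part by a local analytic diffeomorphism tangent to the identity. (All eigenvalues equal $1$, so they lie in the Poincar\'e domain and have no resonance.) We obtain a neighborhood $\mathcal V$ of $I_d$ in $\cS_*$, and an analytic diffeomorphism $L_0$ from $\mathcal V$ onto a ball centered at $0$ in $\fm$, such that
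\begin{equation}\label{local}
L_0(Q)=Z+O(\|Z\|^2),\qquad L_0(\varphi_t(Q))=e^tL_0(Q)\quad\text{for }t\le0 .
\end{equation}

\subsubsection{End of proof of Theorem \ref{chart}}

For $Q\in\cS_*$, Lemma \ref{flow} provides $t\le0$ with $\varphi_t(Q)\in\mathcal V$. Set $L(Q):=e^{-t}L_0(\varphi_t(Q))$, which does not depend on $t$ by \eqref{local}. The same $t$ can be used on a neighborhood of $Q$, so $L$ is an analytic local diffeomorphism. The same $t$ can be used for any two points, so $L$ is injective. Since $Q-I_d=Z+O(\|Z\|^2)$ near $I_d$, \eqref{local} gives
\begin{equation}\label{limit}
L(Q)=\lim_{t\to-\infty}e^{-t}\big(\varphi_t(Q)-I_d\big).
\end{equation}
Every orthogonal matrix $R$ satisfies $(R-I_d)'(R-I_d)=2(I_d-\sym R)$. So \eqref{limit} and \eqref{dilate} yield
\[
\B\big(L(Q)'L(Q)\big)=2\big(I_d-\B(Q)\big).
\]
By \eqref{section}, this is $(i)$. In particular, $L$ is valued in $\fm(\cD_*)$.

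Let $\Omega\in\fm(\cD_*)$. For $t$ large, $e^{-t}\Omega=L_0(Q)$ for some $Q\in\mathcal V$. By $(i)$, $e^{2t}y(Q)=\xi(\Omega)\in\cD_*$. By Lemma \ref{flow}, $\varphi_t(Q)$ exists and lies in $\cS_*$, and $L(\varphi_t(Q))=\Omega$. So $L$ is onto.

Assertion $(ii)$ follows from \eqref{limit} and the symmetries of the flow. It shows that $L$ is an odd function of $Z$, so that $L=Z+O(\|Z\|^3)$. Finally, for $\Omega\in\fm$, we have $\B(e^\Omega)=I_d+\frac12\B(\Omega^2)+O(\|\Omega\|^3)$, where $\B(\Omega^2)$ is symmetric. So the orthogonal polar factor of $\B(e^\Omega)$ is $I_d+O(\|\Omega\|^3)$, and $\skw\sigma(\pi^{\I}(e^\Omega))=\Omega+O(\|\Omega\|^3)$. This proves $(iii)$. \qed

\begin{remark}\label{closed}
For full flags, $\B(T)=0$. This also holds on $\cS$ for $r=2$, since the direct rotation satisfies $JQJ=Q'$ with $J=P_0^1-P_0^2$. In both cases $\Lambda=0$. Each rotation angle $\phi$ of $Q$ then obeys $\dot\phi=2\tan(\phi/2)$, so $\sin(\phi/2)$ is multiplied by $e^t$, and \eqref{limit} becomes $L=Q^{1/2}-Q^{-1/2}$.
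\end{remark}

\subsection{Proof of Theorem \ref{homology}}

Fix a solid set $\cD$, and consider the open set $\cU:=\{Q\in O(d):y(Q)\in\cD\}$. By \eqref{xy}, $\cU\cap\cS=\sigma(\cW(\cD))$. Since $\cD$ is solid,
\begin{equation}\label{monotone}
Q\in\cU,\quad R\in O(d),\quad \sym R\succeq\sym Q\quad\Longrightarrow\quad R\in\cU .
\end{equation}

\subsubsection{From the flag manifold to the orthogonal group}

\begin{lemma}\label{retract}
$\cU\cap\cS$ is a deformation retract of $\cU$.
\end{lemma}

\begin{proof}
Let $Q\in\cU$. The symmetric part of $\B(Q)$ is positive definite, so $\B(Q)$ is invertible. Let $\B(Q)=DH$ be its polar decomposition. If $Hv=-v$, then $v'DHv=-v'Dv\le0$, so $v=0$. Hence $K:=(H-I_d)(H+I_d)^{-1}$ is well defined, skew-symmetric and block-diagonal. For $0\le t\le1$, set
\[
H_t:=(I_d+tK)(I_d-tK)^{-1}\in O(\I),\qquad Q_t:=QH'H_t .
\]
Then $Q_t$ is continuous in $(t,Q)$, with $Q_1=Q$ and $Q_0\in\cS$, and the path is constant if $Q\in\cS$. It remains to see that $Q_t\in\cU$.

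We have $\B(Q_t)=DH_t$. For $\mu\geq0$, a direct computation gives
\[
(I_d-tK)'\big(\sym(DH_t)-\mu I_d\big)(I_d-tK)=(D-\mu I_d)-t^2K'(D+\mu I_d)K .
\]
All these matrices are block-diagonal, and the right-hand side is nonincreasing in $t$. By Sylvester's law of inertia, each block of $\sym(DH_t)$ has at least as many eigenvalues greater than $\mu$ as the same block of $\sym(DH)$. The eigenvalues of the latter are positive, so $y(Q_t)\le y(Q)$. Thus $Q_t\in\cU$.
\end{proof}

The determinant is constant along this deformation. So $\cW^\pm(\cD)$ has the homotopy type of $\cU\cap\{\det=\pm1\}$.

\subsubsection{Filtration by the multiplicity of the eigenvalue $-1$}

We now follow the approach of \cite{Fr,Mi} for $O(d)$, and check by \eqref{monotone} that every step takes place inside $\cU$. Consider the open sets $\cU_k:=\{Q\in\cU:\dim\ker(Q+I_d)\le k\}$, so that $\cU_{-1}=\emptyset$ and $\cU_d=\cU$. The stratum $\mathcal Z_k:=\cU_k\setminus\cU_{k-1}$ is closed in $\cU_k$, and $\det=(-1)^k$ on it.

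Near a point of $\mathcal Z_k$, let $\Pi\in G_k$ be the spectral projector of $Q$ for its eigenvalues close to $-1$. Then $Q$ is smoothly parametrized by $\Pi$, by its restriction to $\ker\Pi$, and by the skew-symmetric endomorphism $\log(-Q|_{\rg\Pi})$ of $\rg\Pi$. The stratum is the zero set of this last coordinate. So it is a submanifold of codimension $\binom k2$.

Every $Q\in\mathcal Z_k$ is written in a unique and continuous way as $Q=(I_d-2\Pi)e^A$, where $A$ is skew-symmetric, $A\Pi=0$ and $\|A\|<\pi$. As $t$ decreases from $1$ to $0$, the symmetric part of $(I_d-2\Pi)e^{tA}$ increases. By \eqref{monotone}, this path stays in $\mathcal Z_k$. So $\mathcal Z_k$ retracts by deformation onto $\{I_d-2\Pi:\Pi\in G_k(\cD)\}$, and the Thom isomorphism with coefficients in $\mathbb Z/2$ gives
\begin{equation}\label{thom}
H_j(\cU_k,\cU_{k-1})\simeq H_{j-\binom k2}(\mathcal Z_k)\simeq H_{j-\binom k2}\big(G_k(\cD)\big).
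\end{equation}

\subsubsection{End of proof of Theorem \ref{homology}}

We claim that $H_j(\cU_k)\to H_j(\cU_k,\cU_{k-1})$ is onto. Under \eqref{thom}, this map sends the class of a closed manifold, mapped to $\cU_k$ transversally to $\mathcal Z_k$, to the class of the preimage of $\mathcal Z_k$. By a theorem of Thom \cite{Th}, every class modulo $2$ in the manifold $G_k(\cD)$ is the image of the fundamental class of a closed manifold $M$ under a smooth map $m\mapsto\Pi_m$. We complete it in the manner of Bott and Samelson \cite{BS}, by setting
\[
\widetilde M:=\{(m,Q)\in M\times O(d):\ Qv=v\text{ for all }v\in\ker\Pi_m\}.
\]
This is a bundle over $M$ with fiber $O(k)$, hence a closed manifold of dimension $\dim M+\binom k2$. For $(m,Q)\in\widetilde M$, we have $\sym Q\succeq I_d-2\Pi_m$ and $\ker(Q+I_d)\subset\rg\Pi_m$. By \eqref{monotone}, the map $(m,Q)\mapsto Q$ is therefore valued in $\cU_k$. It meets $\mathcal Z_k$ exactly at the points $(m,I_d-2\Pi_m)$. It is transversal there, because $\log(-Q|_{\rg\Pi_m})$ is a local coordinate on the fiber. So the class of $\widetilde M$ is sent to that of $M$, which proves the claim.

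Hence the long exact sequence of each pair $(\cU_k,\cU_{k-1})$ splits into short exact sequences
\[
0\longrightarrow H_j(\cU_{k-1})\longrightarrow H_j(\cU_k)\longrightarrow H_{j-\binom k2}\big(G_k(\cD)\big)\longrightarrow0 .
\]
These sequences decompose according to the sign of the determinant, and the last term belongs to the sign $(-1)^k$. Induction on $k$ and Lemma \ref{retract} conclude the proof. \qed

\end{document}
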